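# Tuning the Mirror in Average Ensemble Models: A Sharp Width Threshold for the Mean-Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an average of $n$ units with $d$ parameters each is trained by stochastic mirror descent (SMD), the distribution of the parameters approaches the solution of a nonlinear partial differential equation (PDE). This is known for a mirror potential that is fixed in advance. We ask whether it remains true when the potential is tuned on the ensemble being trained. Our main result shows that, for $d\ge2$, the limit holds simultaneously for all potentials of condition number $\kappa$ if and only if $n/\kappa^{(d-1)/2}\to\infty$. For $d\ge3$ we determine the largest error up to constant factors: it is $\min\{1,(\kappa^{(d-1)/2}/n)^{1/d}\}$. The upper bound needs only strong convexity and quadratic growth of the potential. It is special to Hessian metrics, in that no width makes the limit uniform over Riemannian metrics of condition number two.

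## 1 Introduction

Training algorithms have design parameters, and these are usually chosen by trying several values on a model of moderate size. Infinite-width limits explain why this can work. If a finite model is close to its limit for all candidate values at once, then a value that is good at one width is good at larger widths.

For SMD the design parameter is an entire convex function, the mirror potential. Kargin, Salehi and Hassibi (2022) derived the mean-field PDE of SMD in average ensemble models. They showed that the potential enters through the Riemannian metric given by its Hessian, and they used the PDE to compare the risks attained by different potentials.

Their theorem fixes the potential before the initialization and the data are drawn. A tuned potential depends on both. Since it has infinitely many degrees of freedom, it might treat individual units differently and obtain a performance that the PDE does not predict. In this paper we determine how wide the ensemble must be to exclude this.

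### 1.1 Contributions and Prior Work

We bound the distance between SMD and its PDE uniformly over all strongly convex potentials with a given quadratic growth. We then show that the bound is attained, already by the risk and by smooth potentials, in every model whose initialization is not stationary. The width threshold is exact for all $d\ge2$. The rate is exact for $d\ge3$, and a logarithmic gap remains for $d=2$. Finally, we show that uniform convergence fails for general Riemannian metrics.

Mean-field limits of stochastic gradient descent and gradient flow were obtained by Mei, Montanari and Nguyen (2018), Chizat and Bach (2018), and Sirignano and Spiliopoulos (2020). Dimension-free rates are due to Mei, Misiakiewicz and Montanari (2019). Guillin, Nectoux and Stos (2026) and Glasgow and Bruna (2026) give bounds that are uniform in time. These results concern a fixed algorithm. Transfer of hyperparameters across widths (Yang et al., 2022) has been analyzed for finitely many hyperparameters by Ghosh, Wu and Bietti (2025) and Wen et al. (2026). Learned mirror potentials appear in Tan et al. (2023), and Vansover-Hager et al. (2026) study the worst-case sensitivity of mirror descent to its starting point. We know of no earlier mean-field limit that is uniform over a nonparametric class of potentials.

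The closest technique is that of Carlier, Delalande and Mérigot (2024), who bound the oscillation of the gradient of a convex function on a ball by an integral of its Laplacian. Our Lemma 4 is an anisotropic version of this idea for mirror flows, which are not gradient maps. Our ellipsoids come from the exponential families behind the entropic barrier (Bubeck and Eldan, 2015), and they play the role of Macbeath regions in cap coverings (Bárány and Larman, 1988). Controlling the discrepancy of sets by counting multiscale descriptions of their boundaries goes back to Leighton and Shor (1989).

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $B$ for the closed unit ball. The Wasserstein-1 distance is $W_1$, the push-forward of $\rho$ by $X$ is $X_\#\rho$, and $\langle\rho,f\rangle=\int f\,d\rho$. The conjugate of $\psi$ is $\psi^*$, and
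$$D_\psi(\theta',\theta)=\psi(\theta')-\psi(\theta)-\langle\nabla\psi(\theta),\theta'-\theta\rangle .$$

Ellipsoids are closed and nondegenerate, and $\Lambda E$ is the dilate of $E$ about its center. Two ellipsoids are *$\Lambda$-comparable* if $E\subseteq\Lambda E'$ and $E'\subseteq\Lambda E$.

The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may depend on $d$, on the learning problem, on the initial law, and on the numbers $\tau,T$ below. They never depend on $n$, $\kappa$ or the potential. Expectations of suprema are outer expectations.

### 2.2 Problem Setup

Samples $z^k=(x^k,y^k)$ are drawn independently from $\mu$. Given a unit $\sigma(x,\theta)$ with $\theta\in\mathbb R^d$, a parameter distribution $\rho$ has output and risk
$$\hat y(x;\rho)=\langle\rho,\sigma(x,\cdot)\rangle,\qquad R(\rho)=\int\ell\big(y,\hat y(x;\rho)\big)\,\mu(dz).$$
Set
$$F(\theta,\rho,z)=-\partial_2\ell\big(y,\hat y(x;\rho)\big)\nabla_\theta\sigma(x,\theta),\qquad v(\theta,\rho)=\int F(\theta,\rho,z)\,\mu(dz).$$

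#### 2.2.1 Stochastic Mirror Descent Updates

A *potential* is a differentiable, $1$-strongly convex function $\psi:\mathbb R^d\to\mathbb R$. Other moduli of convexity can be absorbed into the step size. Fix $\tau,T>0$ and let $\eta=\tau/n$. The updates are
$$\nabla\psi(\theta_i^{k+1})=\nabla\psi(\theta_i^k)+\eta F(\theta_i^k,\hat\rho^k,z^{k+1}),\qquad \hat\rho^k=\frac1n\sum_{i=1}^n\delta_{\theta_i^k}.\tag{1}$$
For $t\le T$ we write $\theta_i(t)=\theta_i^{\lfloor t/\eta\rfloor}$ and $\hat\rho^\psi_t=\hat\rho^{\lfloor t/\eta\rfloor}$. All potentials are run on the same initial parameters and the same samples.

## 3 Main Result

We work under the following conditions.

**Assumption 1.**

- (i) We have $d\ge2$ and $\sigma(x,\cdot)\in\mathcal C^2$. The functions $\sigma$, $\nabla_\theta\sigma$ and $\nabla^2_\theta\sigma$ are bounded uniformly in $(x,\theta)$.
- (ii) We have $\ell(y,\cdot)\in\mathcal C^2$. This function and its first two derivatives are bounded on $[-\|\sigma\|_\infty,\|\sigma\|_\infty]$, uniformly in the label $y$.
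- (iii) The $\theta_i^0$ are i.i.d. and independent of the samples. Their law $\rho^0$ has density at most $C(1+|\theta|)^{-2d-3}$.

For instance, erf or tanh units with bounded data, squared or logistic loss, and Gaussian initialization are covered. The loss need not be convex.

### 3.1 The Limiting Equation

The PDE of Kargin, Salehi and Hassibi is
$$\partial_t\rho_t=-\nabla\cdot\big(\rho_t\,H(\theta)^{-1}v(\theta,\rho_t)\big),\qquad H=\nabla^2\psi.\tag{2}$$
We define its solution $\rho^\psi_t$ through the characteristics
$$X_t(\theta)=\nabla\psi^*\Big(\nabla\psi(\theta)+\int_0^tv\big(X_s(\theta),\rho_s^\psi\big)\,ds\Big),\qquad\rho_t^\psi=(X_t)_\#\rho^0.\tag{3}$$
Since $\nabla\psi^*$ is $1$-Lipschitz, Picard iteration for $X_t-\mathrm{id}$ in the supremum norm gives a unique solution. It solves (2) when $\psi\in\mathcal C^2$, and it makes sense for every potential.

For a fixed potential, the usual coupling argument (Section 5.1) gives
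$$\sup_\psi\ \sup_{t\le T}\ \mathbb E\big|R(\hat\rho_t^\psi)-R(\rho_t^\psi)\big|\lesssim n^{-1/2}.\tag{4}$$
Our question is what happens when the suprema are moved inside the expectation.

### 3.2 Uniform Convergence

For $\kappa\ge4$, let $\Psi_\kappa$ be the set of potentials with
$$D_\psi(\theta,0)\le\kappa(1+|\theta|^2)\quad\text{for all }\theta .$$
It contains the set $\Psi_\kappa^{\rm sm}$ of smooth potentials with $I\preceq\nabla^2\psi\preceq\kappa I$. Define
$$r=\min\bigg\{1,\Big(\frac{\kappa^{(d-1)/2}}{n}\Big)^{1/d}\bigg\},\qquad r^+=\begin{cases}r,&d\ge3,\\ r\log(e/r),&d=2.\end{cases}$$
We call $\rho^0$ *nonstationary* if $\int|v(\theta,\rho^0)|^2\rho^0(d\theta)>0$.

**Theorem 1 (Uniform mean-field limit).** *Let Assumption 1 hold.*

*(a) For all $n\ge1$ and $\kappa\ge4$,*
$$\mathbb E\sup_{\psi\in\Psi_\kappa}\ \sup_{t\le T}\ W_1(\hat\rho_t^\psi,\rho_t^\psi)\le Cr^+.$$

*(b) Suppose that $\rho^0$ is nonstationary. There is a time $t_0\in(0,T]$ with the following property. For all $n\ge1$ and $\kappa\ge4$, one can choose $\hat\psi\in\Psi_\kappa^{\rm sm}$ as a function of $\theta_1^0,\dots,\theta_n^0$ so that*
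$$\mathbb E\big[R(\rho_{t_0}^{\hat\psi})-R(\hat\rho_{t_0}^{\hat\psi})\big]\ge cr-Cn^{-1/2}.$$

The risk is Lipschitz in $W_1$, and $r\ge n^{-1/d}$. The two parts therefore combine as follows.

**Corollary 1 (Width threshold).** *Let $\rho^0$ be nonstationary, and put*
$$\mathrm{Err}_n(\kappa)=\mathbb E\sup_\psi\sup_{t\le T}\big|R(\hat\rho_t^\psi)-R(\rho_t^\psi)\big|,$$
*where $\psi$ ranges over either $\Psi_\kappa$ or $\Psi_\kappa^{\rm sm}$. Then*
$$\mathrm{Err}_n(\kappa_n)\to0\quad\Longleftrightarrow\quad n/\kappa_n^{(d-1)/2}\to\infty .$$
*If $d\ge3$, then $\mathrm{Err}_n(\kappa)\asymp r$ for all $n\ge C$ and all $\kappa\ge4$.*

**Remark 1.** If $\hat\psi$ minimizes the finite-width risk $R(\hat\rho_T^\psi)$ over a class $\Psi\subseteq\Psi_\kappa$, part (a) gives
$$\mathbb E\,R(\rho_T^{\hat\psi})\le\inf_{\psi\in\Psi}R(\rho_T^\psi)+Cr^+.$$
Thus a potential tuned above the threshold transfers to infinite width. By (4), the gain in part (b) disappears when the same potential is used with a fresh initialization.

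**Remark 2.** The exponent has a geometric explanation. A unit can move a distance of order one only if the potential has curvature of order one in some direction. The other $d-1$ directions may have curvature $\kappa$. Such a potential can be modified independently on needles of length $1$ and thickness $\kappa^{-1/2}$, and a unit cube holds $\kappa^{(d-1)/2}$ of these. Part (a) says that no arrangement of curvature can resolve the units more finely.

#### 3.2.1 Example: Smooth and $\ell_p$ Potentials

For $\psi\in\Psi_\kappa^{\rm sm}$, Grönwall's inequality shows that $X_t$ is $C\kappa$-Lipschitz. For $d\ge3$ this gives the uniform bound $C\kappa n^{-1/d}$, which requires $n\gg\kappa^d$ in place of $n\gg\kappa^{(d-1)/2}$.

That argument does not apply to $\psi=\|\theta\|_p^2/(2(p-1))$ with $1<p<2$, whose Hessian is unbounded. Up to normalization, the case $p=1.5$ is the one simulated by Kargin, Salehi and Hassibi. These potentials lie in $\Psi_\kappa$ with $\kappa=\max\{4,d/(p-1)\}$, so Theorem 1 covers them.

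## 4 Riemannian Formulation

Equation (2) makes sense for any smooth metric $H$, in the spirit of Gunasekar, Woodworth and Srebro (2021). Write $\rho_t^H[\varrho]$ for its solution started from $\varrho$. Then $\rho_t^H[\hat\rho^0]$ is a finite ensemble that follows the Riemannian gradient flow exactly. Let
$$\mathrm{Gap}_t(H)=R\big(\rho_t^H[\rho^0]\big)-R\big(\rho_t^H[\hat\rho^0]\big).$$
The next result shows that eigenvalue bounds on the metric cannot explain Theorem 1.

**Theorem 2.** *Let Assumption 1 hold, with $d\ge3$ and $\rho^0$ nonstationary. For Hessian metrics,*
$$\mathbb E\sup_{\psi\in\Psi_\kappa^{\rm sm}}\sup_{t\le T}|\mathrm{Gap}_t(\nabla^2\psi)|\lesssim r .$$
*In contrast, let $H$ range over the smooth metrics with $I\preceq H\preceq2I$ that are constant outside a compact set. Then for some $t\le T$ independent of $n$,*
$$\mathbb E\sup_H\mathrm{Gap}_t(H)\ge c-Cn^{-1/2}.$$

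*Proof.* The proofs of (4) and Theorem 1(a) apply to the exact flow, with $\Xi_i=0$ in Lemma 1. This gives the first claim.

Let $\rho_s=\rho_s^I[\rho^0]$. Its risk has a negative derivative at $s=0$, so we can fix $t$ with $c:=R(\rho_{t/2})-R(\rho_t)>0$. Let $\mathcal C$ be the union of the $n$ Lipschitz curves traced by the atoms of $\rho_s^I[\hat\rho^0]$ for $s\le T$. Choose a smooth metric $H_\epsilon$ between $I$ and $2I$ that equals $I$ on $\mathcal C$ and $2I$ outside the $\epsilon$-neighborhood of $\mathcal C$. Then $\rho_s^{H_\epsilon}[\hat\rho^0]=\rho_s^I[\hat\rho^0]$.

All characteristics have uniformly bounded speed. Hence, along a sequence $\epsilon\to0$, the curves $\rho^{H_\epsilon}_s[\rho^0]$ converge in $W_1$, uniformly in $s$, to some $\rho'_s$. Let $Y_s$ be the flow of $\frac12v(\cdot,\rho_s')$. The set
$$\{Y_s^{-1}(\theta):s\le T,\ \theta\in\mathcal C\}$$
is a Lipschitz image of finitely many squares, so it is null because $d\ge3$.

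From any other starting point, the $Y$-trajectory keeps a positive distance from $\mathcal C$. By Grönwall's inequality the $H_\epsilon$-characteristics from that point converge to it. Thus $\rho'_s=(Y_s)_\#\rho^0$, and uniqueness gives $\rho_s'=\rho_{s/2}$. It follows that
$$\sup_H\mathrm{Gap}_t(H)\ge R(\rho_{t/2})-R\big(\rho_t^I[\hat\rho^0]\big).$$
Now take expectations and use (4) for the exact flow. ∎

## 5 Proof of Theorem 1

We first reduce part (a) to a statement about the initial sample. We then show that the level sets of a mirror flow have short descriptions at every scale, and apply a union bound over the descriptions. Part (b) is proved in Section 5.6.

Fix $L\ge1$ such that $|F|\le L$ and
$$|F(\theta,\rho,z)-F(\theta',\rho',z)|\le L|\theta-\theta'|+L|\hat y(x;\rho)-\hat y(x;\rho')| .$$
Both $v(\theta,\cdot)$ and $R$ are Lipschitz for the seminorm
$$\|\rho-\rho'\|=\int|\hat y(x;\rho)-\hat y(x;\rho')|\,d\mu\ \lesssim\ W_1(\rho,\rho').$$
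Also, $|X_t(\theta)-\theta|\le LT$. We omit the superscript $\psi$ when no confusion can arise.

### 5.1 Removing the Data Noise

**Lemma 1.** *There are random variables $\Xi_i$ with $\mathbb E\,\Xi_i\lesssim n^{-1/2}$ such that, simultaneously for all potentials and all $t\le T$,*
$$\Big|\nabla\psi(\theta_i(t))-\nabla\psi(\theta_i^0)-\int_0^tv(\theta_i(s),\hat\rho_s)\,ds\Big|\le\Xi_i .$$

*Proof.* Condition on the initialization. Let $\mathcal G_i$ consist of the sequences $(\gamma^l)_{l\le T/\eta}$ that start at $\theta_i^0$ and have steps of length at most $L\eta$. The iterates of unit $i$ lie in $\mathcal G_i$ for every potential. We may therefore take
$$\Xi_i=L\eta+\sup\Big|\eta\sum_{l<k}\big(F(\gamma_i^l,\varrho^l,z^{l+1})-v(\gamma_i^l,\varrho^l)\big)\Big|,\qquad\varrho^l=\frac1n\sum_j\delta_{\gamma_j^l},$$
where the supremum is over $k\le T/\eta$ and all $\gamma_j\in\mathcal G_j$.

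Treat each coordinate $a$ and each sign separately, and symmetrize. The $l$-th summand becomes a random sign times a $C$-Lipschitz function of the three bounded scalars
$$\frac1n\sum_j\sigma(x^{l+1},\gamma_j^l),\qquad\partial_a\sigma(x^{l+1},\gamma_i^l),\qquad\mathbf 1_{l<k}.$$
By the vector contraction inequality (Maurer, 2016), the expected supremum of such a Rademacher sum is at most $\sqrt2\,C$ times the sum of the expected suprema for the three scalar classes.

The first class is bounded by the average over $j$ of the classes $\sigma(x^{l+1},\gamma_j^l)$. Each $\mathcal G_j$ has $\epsilon$-entropy at most $C/\epsilon$ in the supremum norm. Dudley's entropy integral therefore bounds the first two classes by $C\sqrt n$. Doob's inequality does the same for the third. Multiplying by $\eta$ finishes the proof. ∎

Put $\tilde\rho_t=(X_t)_\#\hat\rho^0$. Compare Lemma 1 with (3), use that $\nabla\psi^*$ is $1$-Lipschitz, and apply Grönwall's inequality. This gives
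$$\frac1n\sum_i|\theta_i(t)-X_t(\theta_i^0)|\lesssim\frac1n\sum_i\Xi_i+\int_0^T\|\tilde\rho_s-\rho_s\|\,ds .$$
For fixed $\psi$, the measure $\tilde\rho_s$ is an i.i.d. empirical measure of $\rho_s$. Hence $\mathbb E\|\tilde\rho_s-\rho_s\|\lesssim n^{-1/2}$, which proves (4).

By Kantorovich duality, part (a) is reduced to
$$\mathbb E\sup_{\psi,t,f}|\langle\nu,f\circ X_t\rangle|\lesssim r^+,\qquad\nu=\hat\rho^0-\rho^0.\tag{5}$$
Here $\psi\in\Psi_\kappa$, $t\le T$, and $f$ is $1$-Lipschitz with $f(0)=0$. The case $r=1$ is immediate, so assume $r<1$.

### 5.2 A Monotone Map Attached to the Flow

We treat one open unit lattice cube $U$ at a time. Let $\xi_U$ be its center, and let $\mathcal B$ be the closed ball of radius $\sqrt d+LT+1$ about $\xi_U$. Replacing $\psi$ by $D_\psi(\cdot,0)$ changes neither (1) nor (3). After this replacement,
$$0\le\psi\le\bar\kappa\ \text{ on }\mathcal B,\qquad\bar\kappa:=C\kappa(1+|\xi_U|)^2\ge\kappa .$$
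In Sections 5.2–5.4 we translate $\xi_U$ to the origin. No constant will depend on $U$.

Let $\phi(p)=\max_{\theta\in\mathcal B}\{\langle p,\theta\rangle-\psi(\theta)\}$. Then $\nabla\phi$ takes values in $\mathcal B$, and strong convexity gives
$$\langle q-p,\nabla\phi(q)-\nabla\phi(p)\rangle\ge|\nabla\phi(q)-\nabla\phi(p)|^2.\tag{6}$$
Let $\Phi_s$ be the flow of $\dot p=v(\nabla\phi(p),\rho_s)$, with $\rho_s$ from (3). It is a bi-Lipschitz bijection of $\mathbb R^d$ with constant $e^{LT}$.

Put $A_s=\nabla\phi\circ\Phi_s$. Fix $t$, and write $A=A_t$ and $\Phi=\Phi_t$. Characteristics that start in $U$ stay in the interior of $\mathcal B$, so
$$X_t=A\circ\nabla\psi\quad\text{on }U.$$
The map $A$ need not be monotone, but adding a weighted integral of its past makes it so.

**Lemma 2.** *There is a Lipschitz map $M:\mathbb R^d\to\mathbb R^d$ with $|M|\lesssim1$ such that*
$$0\le D_\phi(\Phi q,\Phi p)\le\langle q-p,Mq-Mp\rangle\quad\text{for all }p,q.$$

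*Proof.* Let $\delta_s=A_sq-A_sp$ and $e_s=\langle\Phi_sq-\Phi_sp,\delta_s\rangle$. By (6), $e_s\ge|\delta_s|^2$. With $\gamma=L^2T$, the equation for $\Phi_s$ gives
$$e_s\le\langle q-p,\delta_s\rangle+L|\delta_s|\int_0^s|\delta_u|\,du\le\langle q-p,\delta_s\rangle+\frac12e_s+\frac\gamma2\int_0^se_u\,du .$$
The linear Grönwall inequality, which allows a forcing term of either sign, yields $e_t\le\langle q-p,Mq-Mp\rangle$ for
$$M=2A_t+2\gamma\int_0^te^{\gamma(t-s)}A_s\,ds .$$
Finally, $e_t=D_\phi(\Phi q,\Phi p)+D_\phi(\Phi p,\Phi q)$, and both terms are nonnegative. ∎

### 5.3 Cells Adapted to the Potential

For $\theta\in\mathcal B$, put
$$\Gamma(\theta,p)=\psi(\theta)+\phi(p)-\langle\theta,p\rangle .$$
This function is convex in each argument. It vanishes at $\theta=\nabla\phi(p)$ and is at least $\frac12|\theta-\nabla\phi(p)|^2$.

Fix a height $0<h\le\bar\kappa$. Let $m(p)$ and $\Sigma(p)$ be the mean and covariance of the probability density on $\mathcal B$ proportional to $e^{-\Gamma(\cdot,p)/h}$. These densities form a regular exponential family. Hence $m$ is a diffeomorphism from $\mathbb R^d$ onto the interior of $\mathcal B$, with $Dm=\Sigma/h$ (Barndorff-Nielsen, 1978). Write
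$$E(p,u)=m(p)+u\,\Sigma(p)^{1/2}B.$$

**Lemma 3.** *There are constants $C_1,a>0$ such that the following hold, with $S_h(p)=\{\theta\in\mathcal B:\Gamma(\theta,p)\le C_1h\}$.*

- *(i) $E(p,c)\subseteq S_h(p)\subseteq E(p,C)$, and $\Sigma(p)\preceq C\min(1,h)I$.*
- *(ii) If $|\Sigma(p)^{1/2}(q-p)|\le24ah$, or if $m(q)\in E(p,12a)$, then $\frac12\Sigma(p)\preceq\Sigma(q)\preceq2\Sigma(p)$.*
- *(iii) If $|\Sigma(p)^{1/2}(q-p)|\le ah$, then $m(q)\in E(p,2a)$.*

*Proof.* We use the following known fact (Lovász and Vempala, 2007; Kim and Samworth, 2016). Every upper semicontinuous log-concave density on $\mathbb R^d$ with mean zero and identity covariance lies between $c\mathbf 1_{|x|\le c}$ and $Ce^{-c|x|}$, with constants depending only on $d$.

Apply it in the coordinates $x=\Sigma(p)^{-1/2}(\theta-m(p))$. The density equals its maximum, which is of order one, times $e^{-\Gamma/h}$. This gives the inclusions in (i) for a suitable $C_1$. The covariance bound follows because $S_h(p)$ has diameter $\lesssim\min(1,\sqrt h)$.

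In the same coordinates, passing from $p$ to $q$ tilts the density by $e^{\langle y,x\rangle}$, where $y=\Sigma(p)^{1/2}(q-p)/h$. For small $y$, the exponential tail shows that moments of order at most two change by $O(|y|)$. Choose $a$ so that the tilted covariance lies between $\frac12I$ and $2I$ for $|y|\le24a$. This proves the first case of (ii).

The derivative in $y$ of the tilted mean is the tilted covariance, which gives (iii). It also shows that, when $|y|>24a$, the component of the tilted mean along $y$ exceeds $12a$. The second hypothesis in (ii) therefore implies the first. ∎

We now cover the mirror domain. Define
$$G(p)=\Sigma(p)+(h/\bar\kappa)I,\qquad Q(p,u)=p+uh\,G(p)^{-1/2}B .$$
By Lemma 3(ii), $G$ stays within a factor $2$ of $G(p)$ on $Q(p,24a)$. Choose a maximal family of points $p_j$ for which the sets $Q(p_j,a/4)$ are disjoint.

Every $Q(p,a/4)$ meets some $Q(p_j,a/4)$, and then $G(p_j)\preceq4G(p)$. Hence the *cells* $Q_j=Q(p_j,a)$ cover $\mathbb R^d$. The enlarged cells $Q(p_j,4a)$ have bounded overlap. Indeed, for those containing a point $z$, the disjoint sets $Q(p_j,a/4)$ lie in $Q(z,C)$ and have volume comparable to it.

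The cells relevant to $U$ are indexed by
$$J_h=\{j:Q_j\cap P_h\ne\emptyset\},\qquad P_h=\{p:S_h(p)\cap U\ne\emptyset\}.$$
If $\theta\in S_h(p)\cap U$ and $p\ne0$, testing the definition of $\phi(p)$ at $\theta+p/|p|$ gives $|p|\le C_1h+\bar\kappa$. Enlarged cells have diameter $\lesssim\sqrt{h\bar\kappa}\le\bar\kappa$. Thus $J_h$ is finite and
$$Q(p_j,4a)\subseteq C\bar\kappa B\qquad(j\in J_h).\tag{7}$$

The next lemma is the central estimate.

**Lemma 4.** *The oscillations $o_j=\operatorname{diam}A(Q_j)$ satisfy*
$$\sum_{j\in J_h}o_j\sqrt{\det\Sigma(p_j)}\lesssim\min(1,\sqrt h),\qquad\sum_{j\in J_h}o_j\lesssim(\bar\kappa/h)^{(d-1)/2}.$$

*Proof.* The map $\tilde m(p)=m(p)+p/\bar\kappa$ is the gradient of a smooth strongly convex function. It is therefore a diffeomorphism of $\mathbb R^d$, with derivative $G/h$. The field $\widetilde M=M\circ\tilde m^{-1}$ is Lipschitz and bounded by $C$. By Lemma 2 the symmetric part of $DM$ is positive semidefinite, so almost everywhere
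$$(\operatorname{div}\widetilde M)(\tilde m(z))=h\operatorname{tr}\big(G(z)^{-1}DM(z)\big)\ge0 .$$
Let $\pi_j$ be the integral of $\operatorname{div}\widetilde M$ over $\tilde m(Q(p_j,4a))$. These sets have bounded overlap, and by (7) they lie in a ball of radius $C$. The divergence theorem on that ball gives
$$\sum_{j\in J_h}\pi_j\lesssim1.\tag{8}$$

Fix $j$ and put $G_j=G(p_j)$, $\lambda_j=\|G_j\|_{\rm op}^{1/2}$ and $\omega_j=\sqrt{\det G_j}$. Then $|Q_j|\asymp h^d/\omega_j$.

For $p\in Q_j$, the ellipsoid $Q'=p+3ahG_j^{-1/2}B$ lies between $Q(p_j,2a)$ and $Q(p_j,4a)$. The function
$$\chi(z)=\tfrac12\big(9a^2h^2-\langle z-p,G_j(z-p)\rangle\big)$$
vanishes on its boundary, and $z-p=-G_j^{-1}\nabla\chi$. Integration by parts gives
$$\int_{Q'}\langle z-p,Mz-Mp\rangle\,dz=\int_{Q'}\chi\operatorname{tr}(G_j^{-1}DM)\,dz\lesssim\frac{h^{d+1}\pi_j}{\omega_j^2}.\tag{9}$$
In the last step we used $\chi\lesssim h^2$, $G_j^{-1}\preceq2G(z)^{-1}$ and $\det D\tilde m\asymp\omega_j^2/h^d$.

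Let $\varsigma=e^{-LT}ah/\lambda_j$, and let $\zeta$ be one of the $2d$ vectors of length $\varsigma$ along the coordinate axes. The map $z\mapsto z'=\Phi^{-1}(\Phi z+\zeta)$ is bi-Lipschitz with constant $e^{2LT}$. It moves points by at most $ah/\lambda_j$, so it sends $Q_j$ into $Q'$. Convexity of $D_\phi(\cdot,\Phi p)$ and Lemma 2 give
$$\langle\zeta,Az-Ap\rangle\le D_\phi(\Phi z',\Phi p)-D_\phi(\Phi z,\Phi p)\le\langle z'-p,Mz'-Mp\rangle .$$
The right side is nonnegative. Take positive parts, sum over $\zeta$, integrate over $z\in Q_j$, and use (9). We obtain
$$\frac1{|Q_j|}\int_{Q_j}|Az-Ap|\,dz\lesssim\frac{h^{d+1}\pi_j}{\varsigma\,|Q_j|\,\omega_j^2}\asymp\frac{\lambda_j\pi_j}{\omega_j}.$$
This holds for every $p\in Q_j$, so $o_j\lesssim\lambda_j\pi_j/\omega_j$. Both claims now follow from (8) and the bounds
$$\sqrt{\det\Sigma(p_j)}\le\omega_j,\qquad\lambda_j\lesssim\min(1,\sqrt h),\qquad\omega_j/\lambda_j\ge(h/\bar\kappa)^{(d-1)/2}.\qquad∎$$

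### 5.4 Describing the Level Sets

Put $\epsilon_k=2^{-k}\sqrt{\bar\kappa}$. Given $\psi,t,f$, the set $\mathcal I=f(X_t(U))$ is an interval of length $\lesssim1$. For $s\in\mathcal I$, let
$$\Omega(s)=\{\theta\in U:f(X_t(\theta))>s\}.$$

**Lemma 5.** *There are families $\mathcal W_1\subseteq\mathcal W_2\subseteq\cdots$ of Borel subsets of $U$, independent of $(\psi,t,f)$, with $\emptyset\in\mathcal W_1$ and $\#\mathcal W_N\le e^{CN}$, that have the following property.*

*For each $(\psi,t,f)$ and $k\ge0$ there are measurable functions $N_k,V_k$ on $\mathcal I$ and sets $\Omega_k(s),Z_k(s)\in\mathcal W_{N_k(s)}$. The $N_k$ are integer valued and nondecreasing in $k$, and*
$$\Omega(s)\triangle\Omega_k(s)\subseteq Z_k(s),\qquad|Z_k(s)|\le V_k(s),$$
$$\int_{\mathcal I}N_k\,ds\lesssim2^{k(d-1)},\qquad\int_{\mathcal I}V_k\,ds\lesssim\min(1,\epsilon_k).$$

*Proof.* **A fixed dictionary of ellipsoids.** The distance $|E\triangle E'|/|E\cup E'|$ is affine invariant. If it is below a sufficiently small constant, then $\frac23E\subseteq E'\subseteq\frac43E$. Let $\mathcal N$ be a maximal family of ellipsoids separated by that constant. By affine invariance and compactness, any ellipsoid is $\Lambda$-comparable to at most $C(\Lambda)$ members of $\mathcal N$.

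At *level* $k$, carry out Section 5.3 with $h=h_k=\epsilon_k^2$. For each cell, approximate $E(p_j,3a)$ to obtain $E_j\in\mathcal N$ with
$$E(p_j,2a)\subseteq E_j\subseteq E(p_j,4a).$$
By Lemma 3 there is a constant $\Lambda\ge1$ such that, for all $p\in Q_j$,
$$m(p)\in E_j,\qquad S_h(p)\subseteq\Lambda E_j,\qquad|S_h(p)|\gtrsim|E_j|.\tag{10}$$

**The approximating sets.** Let $g=f\circ A$. Call a level-$k$ cell *active* if it contains a point $p\in P_{h_k}$ with $g(p)=s$. Let $\mathcal E_k$ be the set of the ellipsoids $E_j$ of the active cells. Using the level-$k$ map $m$, define
$$Z_k(s)=U\cap\bigcup_{E\in\mathcal E_k}\Lambda E,\qquad\Omega_k(s)=\Big\{\theta\in U\setminus\bigcup\mathcal E_k:\ g(m^{-1}(\theta))>s\Big\}.$$

Suppose $\theta\in U\setminus Z_k(s)$. The set $\{p:\theta\in S_{h_k}(p)\}$ is convex, lies in $P_{h_k}$, and contains both $\nabla\psi(\theta)$ and $m^{-1}(\theta)$. By (10), $g$ does not take the value $s$ on it. So $g-s$ has the same sign at these two points, which proves $\Omega(s)\triangle\Omega_k(s)\subseteq Z_k(s)$.

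Similarly, if $\theta\in U$ and $g(m^{-1}(\theta))=s$, then $\theta\in\bigcup\mathcal E_k$ by (10). Hence $\Omega_k(s)$ is a union of connected components of $U\setminus\bigcup\mathcal E_k$.

Set
$$N_k(s)=1+\sum_{l\le k}\sum_{j\in J_{h_l}}\mathbf 1_{s\in g(Q_j)},\qquad V_k(s)=\sum_{j\in J_{h_k}}|\Lambda E_j|\,\mathbf 1_{s\in g(Q_j)} .$$
Each $g(Q_j)$ is an interval of length at most $o_j$. Lemma 4 therefore gives the two integral bounds. It remains to count the sets that can occur.

**There are few components.** We have $2E_j\subseteq E(p_j,12a)$. Suppose that $2E_j$ and $E_l$, from the same level, share a point of $U$. That point has the form $m(q)$, so Lemma 3(ii) shows that $E_j$ and $E_l$ are $C$-comparable. Consequently
$$O_j=(U\cap\operatorname{int}2E_j)\setminus\bigcup\mathcal E_k$$
is defined by a bounded number of strict polynomial inequalities of degree at most two. The number of components of such a set is bounded in terms of $d$ and the number of inequalities (Warren, 1968).

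Every component of $U\setminus\bigcup\mathcal E_k$, unless it is $U$ itself, has a boundary point in $U\cap E_j$ for some $E_j\in\mathcal E_k$. It then contains a component of $O_j$. So there are at most $C_2N_k(s)$ components, for a constant $C_2$.

**There are few families of ellipsoids.** Let $Q_j$ be active at level $k\ge1$, with witness $p$. Since $P_{h_k}\subseteq P_{h_{k-1}}$, the point $p$ lies in an active cell $Q_l$ of level $k-1$. We have $S_{h_k}(p)\subseteq S_{h_{k-1}}(p)$, and convexity bounds the ratio of their volumes by $4^d$. By (10),
$$|\Lambda E_j\cap\Lambda E_l|\gtrsim\max(|E_j|,|E_l|).$$
This forces $E_j$ and $E_l$ to be $\Lambda'$-comparable for a constant $\Lambda'$. To see it, normalize $E_j=B$. The overlap bounds every semiaxis of $E_l$ from below, and then $|E_l|\lesssim1$ bounds the semiaxes and the center from above.

At level $0$ we have $h=\bar\kappa$. By (7), the density attached to each $p_j$ with $j\in J_h$ is within constant factors of the uniform density on $\mathcal B$. After increasing $\Lambda'$, every member of $\mathcal E_0$ is therefore $\Lambda'$-comparable to one fixed $E_*\in\mathcal N$.

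Join two members of $\mathcal N$ if they are $\Lambda'$-comparable. This graph has bounded degree. We have shown that $\{E_*\}\cup\mathcal E_0\cup\dots\cup\mathcal E_k$ is connected and has at most $N_k(s)$ vertices. A connected set with at most $N$ vertices that contains $E_*$ is traced by a walk of length at most $2N$ from $E_*$. So there are at most $e^{CN}$ such sets.

To define $\mathcal W_N$, take each such connected set and each subfamily $\mathcal E$ of it for which $U\setminus\bigcup\mathcal E$ has at most $C_2N$ components. Include all unions of these components, together with $U\cap\bigcup_{E\in\mathcal E}\Lambda E$. This gives at most $e^{CN}$ sets and has the required property. ∎

### 5.5 The Upper Bound

Return to the original coordinates. Let $w=C(1+|\xi_U|)^{-2d-3}$ bound the density of $\rho^0$ on $U$. For a fixed $S\subseteq U$ and $y\ge1$, Bernstein's inequality gives
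$$\mathbb P\Big(|\nu(S)|>y\big(\sqrt{w|S|N/n}+N/n\big)\Big)\le2e^{-cyN}.$$
Take a union bound over $N$ and over set differences of members of $\mathcal W_N$. This produces a random variable $Y$ with $\mathbb EY\lesssim1$ such that, for all $N$ and all $W,W'\in\mathcal W_N$,
$$|\nu(W)-\nu(W')|\le Y\Big(\sqrt{w|W\triangle W'|N/n}+N/n\Big).\tag{11}$$

Set $\Omega_{-1}=\emptyset$ and $V_{-1}=1$. For any $k_*\ge0$, Lemma 5 gives
$$|\nu(\Omega)|\le\sum_{k=0}^{k_*}|\nu(\Omega_k)-\nu(\Omega_{k-1})|+|\nu(Z_{k_*})|+2\rho^0(Z_{k_*}),$$
and $|\Omega_k\triangle\Omega_{k-1}|\le V_k+V_{k-1}$. Apply (11), integrate in $s$, and use the Cauchy–Schwarz inequality. Uniformly in $(\psi,t,f)$,
$$\int_{\mathcal I}|\nu(\Omega(s))|\,ds\lesssim Y\sum_{k=0}^{k_*}\bigg(\sqrt{\frac{w\min(1,\epsilon_k)2^{k(d-1)}}n}+\frac{2^{k(d-1)}}n\bigg)+w\epsilon_{k_*}.\tag{12}$$

Let $r_U=(\bar\kappa^{(d-1)/2}/(nw))^{1/d}$, so that $2^{k(d-1)}/n=wr_U^d\epsilon_k^{1-d}$. If $r_U\le1$, choose $k_*$ with $r_U\le\epsilon_{k_*}<2r_U$. The sum in (12) is then
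$$w\sum_{k\le k_*}\Big(r_U^{d/2}\min\big(\epsilon_k^{(1-d)/2},\epsilon_k^{1-d/2}\big)+r_U^d\epsilon_k^{1-d}\Big).$$
For $d\ge3$ the series are geometric and the total is $\lesssim wr_U$. For $d=2$ it is $\lesssim wr_U\log(e/r_U)\lesssim wr_U\log(e/r)$, since $r_U\gtrsim r$.

If $r_U>1$, bound the left side of (12) by $C(\hat\rho^0(U)+\rho^0(U))$, whose mean is $\lesssim w\le wr_U$. In all cases
$$wr_U\lesssim r\,w^{1-1/d}(1+|\xi_U|)\lesssim r\sqrt w\,(1+|\xi_U|).$$

Finally,
$$\int_Uf\circ X_t\,d\nu=(\inf\mathcal I)\,\nu(U)+\int_{\mathcal I}\nu(\Omega(s))\,ds,$$
where $|\inf\mathcal I|\lesssim1+|\xi_U|$ and $\mathbb E|\nu(U)|\le\sqrt{w/n}\le r\sqrt w$. Therefore
$$\mathbb E\sup_{\psi,t,f}\Big|\int_Uf\circ X_t\,d\nu\Big|\lesssim r^+(1+|\xi_U|)^{-d-1/2}.$$
The boundaries of the cubes almost surely carry no mass. Summing over $U$ proves (5), and hence part (a). ∎

### 5.6 The Lower Bound

We perturb a quadratic potential near the initial parameters. The perturbation advances most units in a descent direction, but occupies too little volume to have a comparable effect on the PDE.

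**The potential.** After relabeling coordinates, $\varphi=v_1(\cdot,\rho^0)$ satisfies $\int\varphi^2d\rho^0>0$. Let
$$H=\operatorname{diag}(2,\kappa/2,\dots,\kappa/2),\qquad\|x\|_H=|H^{1/2}x| .$$
Then $|x|\le\|x\|_H$ and $\|H^{-1}x\|_H\le|x|$. Let $\bar X_s,\bar\rho_s$ solve (3) for the potential $\frac12\|\theta\|_H^2$. The velocity $H^{-1}v$ is $L$-Lipschitz, so $\bar\rho_s$ has density $\lesssim1$.

Let $t\le\min(1,T)$ be a small constant, to be chosen last. The constants below do not depend on it. Put $b=t^2r$. An $H$-ball of radius $Cb$ has volume
$$\lesssim b^d\kappa^{-(d-1)/2}\le t/n.\tag{13}$$

Call $i$ *isolated* if no other initial parameter lies within $H$-distance $2b$ of $\theta_i^0$. By (13), this fails with probability $\lesssim t$. Take a smooth function $\zeta$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define
$$\hat\psi(\theta)=\tfrac12\|\theta\|_H^2+u(\theta),\qquad u(\theta)=2\beta b\sum_{i\text{ isolated}}\varphi(\theta_i^0)\,(\theta-\theta_i^0)_1\,\zeta\Big(\frac{\|\theta-\theta_i^0\|_H}b\Big).$$
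The summands, which we call bumps, have disjoint supports. Rescaling each by $H^{1/2}/b$ shows that $\|H^{-1/2}\nabla^2u\,H^{-1/2}\|_{\rm op}\lesssim\beta$. Fix $\beta>0$ so that this norm is at most $\frac12$. Then $\hat\psi\in\Psi_\kappa^{\rm sm}$.

The field $q=H^{-1}\nabla u$ vanishes off the bumps. On the bump of an isolated $i$,
$$\|q\|_H\lesssim b|\varphi(\theta_i^0)|\lesssim b,\qquad q(\theta_i^0)=\beta b\,\varphi(\theta_i^0)\,e_1,\tag{14}$$
where $e_1$ is the first coordinate vector.

**The PDE.** Subtracting the equations (3) for the two potentials gives
$$X_t(\theta)=\bar X_t(\theta)+q(\theta)-q(X_t(\theta))+\Delta(\theta),$$
$$\Delta=H^{-1}\int_0^t\big(v(X_s,\rho_s)-v(\bar X_s,\bar\rho_s)\big)\,ds .$$
The same identity holds at earlier times. Grönwall's inequality gives $\sup_\theta|X_s-\bar X_s|\lesssim b$, and hence $\|\Delta\|_H\lesssim tb$.

By (13), the set where $q(\theta)\ne0$ has $\rho^0$-mass $\lesssim t$. If $q(X_t(\theta))\ne0$, then $\bar X_t(\theta)$ lies within $H$-distance $Cb$ of some $\theta_j^0$. The set of such $\theta$ also has mass $\lesssim t$, since $\bar\rho_t$ has bounded density. Thus, for every initialization,
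$$|R(\rho_t^{\hat\psi})-R(\bar\rho_t)|\lesssim tb.\tag{15}$$

**The finite ensemble.** Lemma 1 applies to the random potential $\hat\psi$. Repeat the preceding subtraction and Grönwall argument for the iterates, using that the points $\bar X_s(\theta_i^0)$ are i.i.d. with law $\bar\rho_s$. We obtain
$$\theta_i(t)=\bar X_t(\theta_i^0)+q(\theta_i^0)-q(\theta_i(t))+\Delta_i,\qquad\mathbb E\,\frac1n\sum_i\|\Delta_i\|_H\lesssim tb+n^{-1/2}.$$

We next bound $q(\theta_i(t))$. If $\|\Delta_i\|_H>b$, its norm is $\lesssim\|\Delta_i\|_H$. Otherwise, $\theta_i(t)$ can lie in bump $j$ only if $\|\bar X_t(\theta_i^0)-\theta_j^0\|_H\lesssim b$. There are two cases.

- By independence and (13), this occurs for some $j\ne i$ with probability $\lesssim t$.
- If it occurs for $j=i$, the expansion $(\bar X_t(\theta)-\theta)_1=\frac t2\varphi(\theta)+O(t^2)$ gives $|\varphi(\theta_i^0)|\lesssim t+b/t\le2t$. By (14), $|q|\lesssim tb$ on that bump.

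Combining these cases with the probability of isolation gives
$$\mathbb E\,\frac1n\sum_i\big|\theta_i(t)-\bar X_t(\theta_i^0)-\beta b\,\varphi(\theta_i^0)e_1\big|\lesssim tb+n^{-1/2}.$$
The comparison points are i.i.d. with law $\rho'=(\bar X_t+\beta b\varphi e_1)_\#\rho^0$. Consequently
$$\mathbb E\,|R(\hat\rho_t^{\hat\psi})-R(\rho')|\lesssim tb+n^{-1/2}.\tag{16}$$

**The risk.** A Taylor expansion gives
$$\begin{aligned}R(\rho')&=R(\bar\rho_t)-\beta b\int\varphi(\theta)\,v_1(\bar X_t(\theta),\bar\rho_t)\,\rho^0(d\theta)+O(b^2)\\&=R(\bar\rho_t)-\beta b\int\varphi^2d\rho^0+O(tb).\end{aligned}$$
Together with (15) and (16), this yields
$$\mathbb E\big[R(\rho_t^{\hat\psi})-R(\hat\rho_t^{\hat\psi})\big]\ge t^2r\Big(\beta\int\varphi^2d\rho^0-Ct\Big)-Cn^{-1/2}.$$
Choosing $t=t_0$ small enough proves part (b). ∎

## 6 Conclusion

We have determined when the mean-field PDE of SMD remains valid for a mirror potential tuned on the trained ensemble. The required width is of order $\kappa^{(d-1)/2}$, and the existence of such a width depends on the Hessian structure of the metric. We have not closed the logarithmic gap in the rate for $d=2$, and our constants depend on the dimension and the time horizon. Natural next steps are to track these dependences and to find the thresholds for smaller classes, such as coordinatewise potentials.
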